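\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\diag}{\mathrm{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}

\title{Arbitrarily Complex Opinion Dynamics in Networks With State-Dependent Susceptibility and One Antagonistic Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the opinion model of Zhai and Zheng, which combines state-dependent susceptibility with a signed network whose adjacency matrix is eventually positive. Each ingredient alone leads to convergence, and we ask what the two can produce together. Given any smooth flow on a closed manifold, we construct a directed network with exactly one negative weight, as small as desired, whose linear dynamics reaches average consensus. Within a level set of its conserved mean, the nonlinear dynamics has an attracting invariant manifold. On that manifold it approximates, in the $C^1$ sense and up to a change of time unit, the product of the given flow with a rotation. This holds for every smooth nonconstant susceptibility function shared by the agents, and one network can serve the stubborn positives, stubborn neutrals and stubborn extremists scenarios at once. In particular, chaos or any finite number of stable oscillations can occur arbitrarily near a stable consensus. The proof uses P\'olya's positivity theorem, averaging and invariant manifolds, and the networks it produces are large. Finally, we give an explicit four-agent example with periodic solutions.
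\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{ost} models of opinion formation descend from the averaging rules of Abelson \cite{abelson} and DeGroot \cite{degroot}. Two extensions of these rules preserve their tendency to settle. The first lets an agent's susceptibility to persuasion depend on its current opinion. Amelkin et al.~\cite{amelkin} proved convergence for such a model on cooperative networks, with attention to three scenarios called stubborn positives, stubborn neutrals and stubborn extremists. A discrete-time version appears in \cite{liu}. The second extension admits antagonistic interactions \cite{altafini13}. Altafini and Lini \cite{altafini15} showed that a linear model still reaches a predictable, unanimous opinion if its signed adjacency matrix is eventually positive, that is, if all its high powers are positive.

Zhai and Zheng \cite{zhai} combined the two extensions. Their convergence theorems for directed graphs assume a diagonal Lyapunov inequality in addition to eventual positivity. They do not say what the combined model can do under eventual positivity alone. Later work on related models points both ways. Fontan et al.~\cite{fontan} proved consensus under switching among normal signed Laplacians with an eventual positivity property, and showed that imposed switching can cause divergence without normality. Bizyaeva et al.~\cite{bizyaeva} found oscillations in a signed model with saturated interactions, but there eventual positivity excludes the Hopf bifurcation that creates them.

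In this paper, we ask which long-term behaviors the combined model can sustain, and how much antagonism they require. We show that a single directed antagonistic edge suffices to approximate any smooth flow on a closed manifold, run alongside a rotating phase. The approximation takes place on an invariant manifold that attracts within a level set of the conserved mean opinion. The adjacency matrix is eventually positive and has unit row and column sums. The common susceptibility function is prescribed, and may be any smooth nonconstant function. Convergence returns if the susceptibility is constant, if there is no antagonistic edge, or if the graph is undirected. The rotating phase cannot be omitted in general.

Realizing prescribed dynamics in a restricted class of equations is an old theme, going back to Smale \cite{smale}. The closest precedent for our method is due to Fiedler and Pol\'a\v{c}ik \cite{fiedler}. They used a nonlocal term to place eigenvalues of a scalar parabolic equation on the imaginary axis, and then prescribed jets on the center manifold. Vakulenko \cite{vakulenko} realized structurally stable dynamics in neural networks. Kozlov and Vakulenko \cite{kozlov} did so for Lotka--Volterra systems, a class that contains the stubborn positives scenario, and Andrade et al.~\cite{andrade} obtained finite-time approximation by replicator equations. The constructions in \cite{vakulenko,kozlov,andrade} choose the signs of the couplings freely. Here all couplings between agents but one must be nonnegative, the linear dynamics must be stable, and each level set contains only one equilibrium. For comparison, a single monotone feedback ring obeys a Poincar\'e--Bendixson theorem even when it has a negative edge \cite{malletparet}.

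The idea is to let the antagonistic edge close a cooperative chain that resonates at many frequencies. Each variable of the target system is stored in the amplitude of one oscillation. Phase lags then take the place of negative weights, and the susceptibility function multiplies the amplitudes.

Section~\ref{sec2} fixes notation and states the problem. Section~\ref{sec3} identifies what survives from the linear theory and proves the main result, Theorem~\ref{thm2}. Section~\ref{sec4} treats a small example, and Section~\ref{sec5} concludes. The standard results that we use are stated in Appendices~\ref{appA}--\ref{appC}.

\section{Preliminaries}\label{sec2}

\subsection{Notations}

The all-ones vector is $\one$. Inequalities between vectors or matrices are entrywise, and $\R^n_+$ is the nonnegative orthant. We write $H(E)=\frac12(E+E^{\rm T})$, and $\preceq$ is the semidefinite order. A matrix is Hurwitz if its eigenvalues have negative real parts. The imaginary unit is $\ii$, and $\TT=\R/2\pi\mathbb{Z}$. Smooth means $C^\infty$. A closed manifold is compact, connected and without boundary, and carries a fixed Riemannian metric. Normally attracting manifolds are defined in Appendix~\ref{appA}.

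\subsection{Problem Statements}

We take the model of \cite{zhai} with unit forgetting factors and a common Lipschitz susceptibility $a:[-1,1]\to[0,1]$:
\begin{equation}\label{model}
\dot x_i=a(x_i)\Big(-x_i+\sum_{j=1}^N b_{ij}x_j\Big),\quad i=1,\dots,N.
\end{equation}
Equivalently, $\dot x=A(x)Ex$ with $A(x)=\diag\{a(x_i)\}$ and $E=B-I$. An antagonistic edge is a negative entry of $B$. Stubborn positives, neutrals and extremists correspond to $a(x)=(1-x)/2$, $x^2$ and $1-x^2$.

\begin{assumption}\label{as1}
$B$ has zero diagonal, and $B^k\to\frac1N\one\one^{\rm T}$ as $k\to\infty$.
\end{assumption}

Such a matrix is eventually positive, its graph is strongly connected, and $B\one=B^{\rm T}\one=\one$. Its eigenvalues on $\one^\perp$ lie in the open unit disk. Hence \cite[Assumption~1]{zhai} holds, and every solution of $\dot x=Ex$ converges to average consensus.

Let $c\in(-1,1)$ satisfy $a(c)>0$, and let $J$ be the component of $c$ in $\{s\in(-1,1)\mid a(s)>0\}$. Put
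\begin{equation*}
\Phi_c(s)=\int_c^s\frac{dr}{a(r)},\quad
\cL_c=\Big\{x\in J^N\,\Big|\,\sum_i\Phi_c(x_i)=0\Big\}.
\end{equation*}
The sets $\cL_c$, $c\in J$, partition $J^N$, and we call them \emph{leaves}. Since $\one^{\rm T}E=0$, a solution in $J^N$ stays in its leaf. Thus $c$ is a conserved mean of the opinions.

\begin{definition}\label{def1}
Let $f$ be a smooth vector field on a closed manifold $M$, and let $0<\varepsilon<1$. A vector field $X$ \emph{emulates $f$ with accuracy $\varepsilon$} on $\cM$ if the following hold.
\begin{enumerate}[1)]
\item $\cM$ is a normally attracting manifold of $X$.
\item A smooth map $\pi$, defined near $\cM$, restricts to a $C^1$ diffeomorphism of $\cM$ onto $M\times\TT$.
\item For some constants $T>0$ and $\Omega\ge1$, the field $\pi_*X=(D\pi\,X)\circ(\pi|_{\cM})^{-1}$ satisfies
\begin{equation*}
\|T\pi_*X-(f,\Omega)\|_{C^1}<\varepsilon .
\end{equation*}
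\end{enumerate}
\end{definition}

In a suitable time unit, the motion on $\cM$ is therefore
\begin{equation}\label{emul}
\dot p=f(p)+e_1(p,\theta),\quad\dot\theta=\Omega+e_2(p,\theta),
\end{equation}
with $\|(e_1,e_2)\|_{C^1}<\varepsilon$. In particular, $\cM$ contains no equilibrium. By Lemma~\ref{lemP}, emulation persists under $C^1$-small changes of $X$.

Our problem is to determine which fields $f$ can be emulated in the leaves of \eqref{model} under Assumption~\ref{as1}. We treat several susceptibilities and many leaves at once.

\begin{assumption}\label{as2}
$\mathcal P$ is a finite union of sets $\{a\}\times\mathcal K$, where $a$ is a susceptibility and $\mathcal K\subset(-1,1)$ is compact. For each $(a,c)\in\mathcal P$, the function $a$ is smooth near $c$, $a(c)>0$, and either $a'(c)\ne0$ or $a''(c)<0$.
\end{assumption}

Every smooth nonconstant susceptibility has such a point $c$. In the three scenarios, every $c\in(-1,1)$ with $a(c)>0$ qualifies.

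\section{Analysis of the Attainable Dynamics}\label{sec3}

\subsection{Properties Inherited From the Linear Model}

We first record the restrictions that any construction must respect. The arguments are elementary, and part 3) uses the type of Lyapunov function found in \cite{zhai}.

\begin{theorem}\label{thm1}
Let Assumption~\ref{as1} hold, and let $x(t)$, $t\ge0$, be a solution in a compact subset of $\cL_c$.
\begin{enumerate}[1)]
\item The only equilibrium in $\cL_c$ is $c\one$, and it is locally exponentially stable in $\cL_c$.
\item $\frac1t\int_0^t(x_i-x_j)\,ds=O(1/t)$ for all $i,j$.
\item $x(t)\to c\one$ if $a$ is constant, if $B\ge0$, or if $B=B^{\rm T}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
1) Equilibria in $J^N$ lie in $\ker E=\R\one$. In the coordinates $u_i=\Phi_c(x_i)$, the leaf is open in $\one^\perp$ and $\dot u=Ex$. The Jacobian at $u=0$ is $a(c)E$, which is Hurwitz on $\one^\perp$.

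2) The vector $E\int_0^tx\,ds=u(t)-u(0)$ is bounded, and $\ker E=\R\one$.

3) For constant $a$ the system is linear. In the other two cases, $H(E)\preceq0$ with kernel $\R\one$. The function $V=\sum_i\int_c^{x_i}(s-c)\,ds/a(s)$ satisfies $\dot V=x^{\rm T}H(E)x$, so LaSalle's principle applies.
\end{IEEEproof}

Thus consensus is always locally stable, and the agents agree in time average. Any other attractor must coexist with a stable consensus.

\subsection{A Resonant Cubic Model}

Let $\omega_1,\dots,\omega_m$ be distinct positive odd integers. Put $\omega=\diag\{\omega_k\}$ and $R_\theta=e^{\ii\omega\theta}$. For $z\in\CC^m$, write $z_{-k}=\bar z_k$ and $\omega_{-k}=-\omega_k$. The \emph{weight} of a monomial $z_{j_1}\cdots z_{j_r}$ is $\omega_{j_1}+\dots+\omega_{j_r}$. Let $\cH_k$ be the complex span of the cubic monomials of weight $\omega_k$. We consider fields
\begin{equation}\label{cubic}
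X_1(z)=-\mu z+\Psi(z),\quad\Psi_k\in\cH_k,
\end{equation}
where $\mu=\diag\{\mu_k\}$ and all $\mu_k>0$. They commute with every $R_\theta$.

\begin{lemma}\label{lem1}
Given $M$, $f$ and $\varepsilon$, there are frequencies $\omega_k$, a field \eqref{cubic}, a closed ball $\mathcal B\subset\CC^m$ centered at $0$, and $\varepsilon_0>0$ with the following property. If $\|X-X_1\|_{C^1(\mathcal B)}<\varepsilon_0$ and $\Omega_0$ is a positive integer multiple of $2\pi$, then $\Omega_0\ii\omega z+X(z)$ emulates $f$ with accuracy $\varepsilon$ on a manifold inside $\mathcal B$.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: A quadratic field.} This step is a standard use of fast variables; compare \cite{vakulenko}. Embed $M$ in a Euclidean space. Lift $f$ to a tubular neighborhood by a metric connection on the normal bundle, and add a strong linear contraction of the fibers. Then $M$ is normally attracting. Replace this field by a $C^1$-close polynomial field in the coordinates $Y_j$, and apply Lemma~\ref{lemP}.

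For each monomial $\fm$ of degree between $2$ and the degree of that field, choose a factorization $\fm=\fm'Y_j$ and add a variable with
\begin{equation*}
\eta\dot Y_{\fm}=Y_{\fm'}Y_j-Y_{\fm}.
\end{equation*}
Here $Y_{\fm'}=\fm'$ if $\fm'$ has degree one. Substitute $Y_\fm$ for $\fm$ in the original equations. The fast Jacobian is triangular with diagonal $-1$, so Lemma~\ref{lemS} applies for small $\eta$. We obtain a field $F$ of degree at most two on some $\R^d$, a normally attracting manifold $\cM_0$, and a smooth map $\pi_0$ that takes $\cM_0$ diffeomorphically onto $M$, with $\|\pi_{0*}F-f\|_{C^1}<\varepsilon$.

\emph{Step 2: The cubic field.} Let $0<\epsilon\le1$ and $Y_0=1$. Choose real $\alpha_{kjl}$ with
\begin{equation*}
\sum_{j,l=0}^d\alpha_{kjl}Y_jY_l=Y_k+\epsilon F_k(Y),\quad1\le k\le d.
\end{equation*}
The components of $z$ will be $u_0,\dots,u_{3d+1}$ and $v_0,\dots,v_d$, where $u_j$ has frequency $8j+1$ and $v_k$ has frequency $8k+3$. Define $X_1$ by
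\begin{align*}
\dot u_0&=-u_0+3|u_0|^2u_0-2\bar u_0^2v_0,\\
\dot v_0&=-7v_0+7u_0^3,\\
\dot u_1&=-u_1+v_0^3,\\
\dot u_j&=-u_j+u_{j-1}u_1\bar u_0,\quad j\ge2,\\
\dot v_k&=-v_k+\sum_{j,l=0}^d\alpha_{kjl}\bar v_j\bar v_l\,u_{k+j+l+1},\quad k\ge1.
\end{align*}
Each cubic term has the required weight, so this is a field \eqref{cubic}.

Where $u_0\ne0$, put $\theta=\arg u_0$ and use the components of $R_{-\theta}z$ as the remaining coordinates. In these coordinates, let $\mathcal S$ be the set where all $u_j=1$, $v_0=1$, and $v_k=Y_k$ is real for $k\ge1$. It is invariant, with dynamics $\dot Y=\epsilon F(Y)$, $\dot\theta=0$.

The linearization transverse to $\mathcal S$ is block triangular. Its diagonal block for $(|u_0|,\operatorname{Re}v_0)$ is
\begin{equation*}
\begin{bmatrix}4&-2\\21&-7\end{bmatrix},
\end{equation*}
which has trace $-3$ and determinant $14$. Since $\dot\theta=-2\operatorname{Im}v_0$ to first order, the block for $\operatorname{Im}v_0$ is $-7+6=-1$. The block for each $u_j$, $j\ge1$, is $-I$. The block for $(\operatorname{Im}v_k)_{k\ge1}$ is $-2I-\epsilon DF(Y)$.

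Along $\cM_1=\cM_0\times\TT\subset\mathcal S$, the contraction transverse to $\mathcal S$ thus has a fixed positive rate, while the rates within $\mathcal S$ are $O(\epsilon)$. Fix $\epsilon$ so small that $\cM_1$ is normally attracting, by Lemma~\ref{lemN}. With $Y_k=\operatorname{Re}v_k$, the map $\pi=(\pi_0(Y),\theta)$ satisfies
\begin{equation}\label{readout}
D\pi(z)\,\ii\omega z=(0,1),\quad
\|\epsilon^{-1}\pi_*X_1-(f,0)\|_{C^1}<\varepsilon.
\end{equation}

\emph{Step 3: Fast rotation.} Let $\mathcal B$ contain $\cM_1$ in its interior, and let $\varphi_t$ be the flow of $\Omega_0\ii\omega z+X$. In the frame $z=R_{\Omega_0t}Z$ the field is $R_{-\Omega_0t}X(R_{\Omega_0t}Z)$. Since $R_\theta$ is unitary, this is $\varepsilon_0$-close to $X_1$ in $C^1$ for every $t$. Also $R_{\Omega_0}=I$. Hence, near $\cM_1$, the map $\varphi_1$ is $C^1$-close to the time-one map of $X_1$, uniformly in $\Omega_0$.

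For small $\varepsilon_0$, Lemma~\ref{lemP} gives a normally attracting manifold $\cM$ of $\varphi_1$. It is $C^1$-close to $\cM_1$ and is the largest invariant set in a neighborhood $\mathcal V$. For small $|t|$, the set $\varphi_t(\cM)$ lies in $\mathcal V$ and is invariant under $\varphi_1$, so it lies in $\cM$. Thus $\cM$ is invariant and normally attracting for the flow. By \eqref{readout}, Definition~\ref{def1} holds for small $\varepsilon_0$, with $T=1/\epsilon$ and $\Omega=\Omega_0/\epsilon$.
\end{IEEEproof}

\subsection{Cooperative Building Blocks}

The rotation in Lemma~\ref{lem1} will come from a cooperative chain with one negative feedback and an input $b(t)\in\R^n$:
\begin{equation}\label{chain}
\begin{aligned}
\dot\xi_j&=-\xi_j+\xi_{j+1}+g_js+b_j,\quad1\le j\le n,\\
s&=-\xi_1,\qquad\xi_{n+1}=0.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem2}
There are $n$, a positive vector $g\in\R^n$, and a real-linear map $L:\R^n\to\CC^m$ such that the following hold.
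\begin{enumerate}[1)]
\item $z=L\xi$ satisfies $\dot z=\ii\omega z+Lb$.
\item The eigenvalues of \eqref{chain} are $\pm\ii\omega_k$, each simple, and $-2$. On the center subspace, $L$ is bijective and $s=\sum_{k=1}^m(z_k+\bar z_k)$.
\item $L(\R^n_+)=\CC^m$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The polynomial $q(\zeta)=\prod_{k=1}^m((\zeta-1)^2+\omega_k^2)$ is positive on $\R$. By Lemma~\ref{lemPolya}, $q_*=(1+\zeta)^\ell q$ has positive coefficients for some $\ell$. Define $n$ and $g$ by
\begin{equation*}
\chi(\zeta)=(1+\zeta)q_*(\zeta)=\zeta^n+\sum_{j=1}^ng_j\zeta^{n-j}.
\end{equation*}
Identify $\xi\in\R^n$ with the polynomial $\xi(\zeta)=\sum_j\xi_j\zeta^{n-j}$. Then \eqref{chain} reads
\begin{equation*}
\dot\xi(\zeta)=(\zeta-1)\xi(\zeta)+s\chi(\zeta)+b(\zeta).
\end{equation*}
Put $\zeta_k=1+\ii\omega_k$ and $(L\xi)_k=-\xi(\zeta_k)/\chi'(\zeta_k)$.

1) Evaluate the last equation at $\zeta_k$.

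2) The system matrix is multiplication by $\zeta-1$ modulo $\chi$, which gives the eigenvalues. The center subspace consists of the multiples of $(1+\zeta)^{\ell+1}$ by polynomials of degree less than $2m$. Such a multiple vanishes at all $\zeta_k,\bar\zeta_k$ only if it is zero, so $L$ is bijective there. For $\xi$ in this subspace, $\xi/\chi$ has no pole at $-1$. Its residues at $\zeta_k,\bar\zeta_k$ are $-z_k,-\bar z_k$, and they sum to $\xi_1$.

3) $L$ is onto, and its kernel contains the positive coefficient vector of $q_*$. Adding a large multiple of that vector makes any preimage nonnegative.
\end{IEEEproof}

By part 3), nonnegative weights can feed a signal into the $m$ oscillations with arbitrary complex gains. We next produce the signals to be fed in.

Let $a$ be smooth near $0$ with $a(0)=1$, and write
\begin{equation*}
\Phi(y)=\int_0^y\frac{dr}{a(r)}=y+\phi_2y^2+\phi_3y^3+O(y^4).
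\end{equation*}
Consider two cooperative layers driven by $s$:
\begin{align}
j\,\dot r_j&=a(r_j)(s-r_j),\quad1\le j\le2m,\label{layer}\\
\tau\dot y&=a(y)(h^{\rm T}r-y).\label{probe}
\end{align}
We call $y$ a \emph{probe}. Its parameters are $\tau>0$ and $h\in\R^{2m}$, with $h>0$ and $\one^{\rm T}h<1$.

Each of these equations has the form $y+\tau\frac{d}{dt}\Phi(y)=u$. By the implicit function theorem, a small continuous $2\pi$-periodic input $u$ has a unique small periodic response, which depends smoothly on $u$. Let $y(t;z)$ be the response of the probe to
\begin{equation*}
s(t;z)=\sum_{k=1}^m\big(z_ke^{\ii\omega_kt}+\bar z_ke^{-\ii\omega_kt}\big),
\end{equation*}
and put $\hat y_k(z)=\frac1{2\pi}\int_0^{2\pi}y(t;z)e^{-\ii\omega_kt}dt$.

\begin{lemma}\label{lem3}
Let $\Psi_k\in\cH_k$ for $1\le k\le m$, and let $\beta\in\R$. There are finitely many probes $y^l$ with parameters $(h^l,\tau_l)$, vectors $b^l\in\R^n_+$ and numbers $\Lambda_k\in\CC$ such that
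\begin{equation}\label{jet}
\sum_l(Lb^l)_k\,\hat y^l_k(z)=\Lambda_kz_k+(\phi_3+\beta\phi_2^2)\Psi_k(z)+O(|z|^5)
\end{equation}
for all $k$. The data $h^l,\tau_l,b^l,\Lambda_k$ do not depend on $a$.
\end{lemma}

\begin{IEEEproof}
Uniqueness gives $y(t;z)=y(0;R_tz)$. Hence the Taylor series of $\hat y_k$ contains only monomials of weight $\omega_k$. The frequencies are distinct and odd, so the linear part is a multiple of $z_k$ and there are no terms of even degree.

Let $G_\tau$ and $K_\tau$ be the Fourier multipliers
\begin{equation*}
G_\tau(\varpi)=\frac1{1+\ii\tau\varpi},\quad K_\tau(\varpi)=\frac{\ii\tau\varpi}{1+\ii\tau\varpi}.
\end{equation*}
We expand $y+\tau\frac{d}{dt}\Phi(y)=u$ by degree in $z$, as in a Volterra series:
\begin{align*}
y^{(1)}&=G_\tau u^{(1)},\\
y^{(2)}&=G_\tau u^{(2)}-\phi_2K_\tau\big[(y^{(1)})^2\big],\\
y^{(3)}&=G_\tau u^{(3)}-K_\tau\big[\phi_3(y^{(1)})^3+2\phi_2y^{(1)}y^{(2)}\big].
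\end{align*}
Apply this to \eqref{layer} with $u=s$, and then to \eqref{probe} with $u=h^{\rm T}r$. The linear part of $\hat y_k$ does not depend on $a$. Its cubic part is $\phi_3\Theta_k+\phi_2^2\Xi_k$, where the pair $(\Theta_k,\Xi_k)\in\cH_k^2$ does not depend on $a$ and is a polynomial in $h$ of degree at most three. We claim that these pairs span $\cH_k^2$ over $\CC$ as $(h,\tau)$ varies.

Each $u^{(i)}$ is linear in $h$. The part of $y^{(3)}$ of degree three in $h$ is therefore
\begin{equation}\label{top}
-K_\tau\Big[\phi_3(y^{(1)})^3-2\phi_2^2\,y^{(1)}K_\tau\big[(y^{(1)})^2\big]\Big].
\end{equation}
The coefficient of $e^{\ii\omega_kt}$ in $y^{(1)}$ is $G_\tau(\omega_k)P_kz_k$, where
\begin{equation*}
P_k=\sum_{j=1}^{2m}\frac{h_j}{1+\ii j\omega_k}.
\end{equation*}
The map $h\mapsto P$ is a bijection of $\R^{2m}$ onto $\CC^m$. Indeed, if $P=0$, then $\sum_jh_j/(1+j\lambda)$ vanishes at the $2m$ points $\pm\ii\omega_k$. Its numerator has degree less than $2m$, so $h=0$.

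By \eqref{top}, the part of $(\Theta_k,\Xi_k)$ of degree three in $h$ is
\begin{equation*}
\sum_{\fm}\kappa_\fm(\tau)\,\fm(P)\,\Big(\fm,\,-\tfrac23S_\fm(\tau)\,\fm\Big).
\end{equation*}
The sum is over the monomials $\fm=z_{j_1}z_{j_2}z_{j_3}$ of weight $\omega_k$. With $n_\fm$ the number of orderings of $(j_1,j_2,j_3)$,
\begin{align*}
\kappa_\fm(\tau)&=-n_\fm K_\tau(\omega_k)\prod_{i=1}^3G_\tau(\omega_{j_i})\ne0,\\
S_\fm(\tau)&=\sum_{i=1}^3K_\tau(\omega_k-\omega_{j_i})=2\ii\omega_k\tau+O(\tau^2).
\end{align*}

Suppose that a complex-linear functional $\psi$ annihilates all the pairs. For each $\tau$, the polynomial $h\mapsto\psi(\Theta_k,\Xi_k)$ vanishes on an open set, so its cubic part vanishes on $\R^{2m}$. Distinct monomials in $P,\bar P$ are linearly independent functions on $\CC^m$. Hence
\begin{equation*}
\psi(\fm,0)=\tfrac23S_\fm(\tau)\,\psi(0,\fm)
\end{equation*}
for every $\fm$ and every $\tau>0$. Since $S_\fm$ is not constant, $\psi=0$. This proves the claim.

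We can now choose finitely many probes and complex numbers $\lambda^l_k$ such that $\sum_l\lambda^l_k(\Theta^l_k,\Xi^l_k)=(\Psi_k,\beta\Psi_k)$ for every $k$. By Lemma~\ref{lem2}, there are $b^l\ge0$ with $(Lb^l)_k=\lambda^l_k$. This gives \eqref{jet}.
\end{IEEEproof}

\subsection{Networks With One Antagonistic Edge}

\begin{theorem}\label{thm2}
Let $\mathcal P$ satisfy Assumption~\ref{as2}. Let $f$ be a smooth vector field on a closed manifold, and let $0<\varepsilon<1$. There are $N$ and a matrix $B$ satisfying Assumption~\ref{as1} such that the following hold.
\begin{enumerate}[1)]
\item Exactly one entry of $B$ is negative, and it exceeds $-\varepsilon$.
\item For every $(a,c)\in\mathcal P$, the restriction of \eqref{model} to $\cL_c$ emulates $f$ with accuracy $\varepsilon$ on a manifold $\cM\subset(c-\varepsilon,c+\varepsilon)^N$.
\item Each such $\cM$ has arbitrarily small positively invariant neighborhoods in $\R^N$ in which every solution approaches an emulating manifold of its own leaf. None of these solutions has a limit.
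\end{enumerate}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: Normalization.} Since $E\one=0$, the substitution $x=c\one+\varrho\tilde x$, $\tilde t=a(c)t$ leaves $B$ unchanged. It replaces $a$ by $\tilde a(y)=a(c+\varrho y)/a(c)$, for which
\begin{equation*}
\phi_2=-\frac{\varrho a'(c)}{2a(c)},\quad
\phi_3=\varrho^2\,\frac{2a'(c)^2-a(c)a''(c)}{6a(c)^2}.
\end{equation*}
Take $\varrho=1$ first. By Assumption~\ref{as2}, $\phi_2\ne0$ on the compact subset of $\mathcal P$ where $\phi_3\le0$. So for a large fixed $\beta$ we have $\phi_3+\beta\phi_2^2>0$ throughout $\mathcal P$. Now choose $\varrho=\varrho(a,c)>0$, smoothly in $c$, so that
\begin{equation}\label{norm}
\phi_3+\beta\phi_2^2=1.
\end{equation}
We drop the tildes. The leaf becomes $\sum_i\Phi(x_i)=0$.

Fix $\varepsilon'>0$ so that, throughout $\mathcal P$, the normalized function $a$ is defined, smooth and positive on $[-\varepsilon',\varepsilon']$, and $\varrho\varepsilon'<\varepsilon$. Call a system \emph{good} if, for every one of these functions,
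\begin{itemize}
\item the origin is an equilibrium with Hurwitz Jacobian, and
\item the system emulates $f$ with accuracy $\varepsilon$ on a manifold where all coordinates have modulus less than $\varepsilon'$.
\end{itemize}
We will choose small parameters $\delta,\nu,\eta,1/w_0,\kappa$, in this order. Each smallness condition is locally uniform in $c$, by Lemmas~\ref{lemP}, \ref{lemS} and~\ref{lemC}. By compactness, one choice serves all of $\mathcal P$.

\emph{Step 2: An idealized system.} Take $\omega,\mu,\Psi$ from Lemma~\ref{lem1}, the chain from Lemma~\ref{lem2}, and the probes from Lemma~\ref{lem3}. For $0<\delta\le1$, choose $\gamma\in\R^n$, affine in $\delta^2$, with
\begin{equation*}
(L\gamma)_k=-\Lambda_k-\delta^2\mu_k.
\end{equation*}
Couple \eqref{chain}, \eqref{layer} and the probes \eqref{probe} through
\begin{equation}\label{input}
b=\nu\Big(\gamma s+\sum_lb^ly^l\Big).
\end{equation}
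We show that this system is good for suitable $\delta$ and $\nu$.

At $\nu=0$ its Jacobian at the origin is block triangular. The eigenvalues are $\pm\ii\omega_k$ and negative real numbers. Lemma~\ref{lemC} gives a center manifold, which is a graph over a fixed neighborhood of $z=L\xi=0$ and is jointly $C^3$ in $z$ and the parameters. At $\nu=0$ it contains the small periodic solutions, so on it $s=s(0;z)$ and $y^l=y^l(0;z)$. By Lemma~\ref{lem2}, the equation on the center manifold is
\begin{align*}
\dot z&=\ii\omega z+\nu W(z)+O(\nu^2),\\
W(z)&=L\Big(\gamma s(0;z)+\sum_lb^ly^l(0;z)\Big).
\end{align*}
Here and in the rest of this step, errors in $\nu$ and $\delta$ are measured in $C^1$.

Let $\overline W(z)=\frac1{2\pi}\int_0^{2\pi}R_{-t}W(R_tz)\,dt$. By \eqref{jet} and \eqref{norm},
\begin{equation*}
\overline W(z)=-\delta^2\mu z+\Psi(z)+O(|z|^5),
\end{equation*}
where the remainder is smooth and independent of $\delta$. Define the smooth map
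\begin{equation*}
U(z)=\frac1{2\pi}\int_0^{2\pi}t\,R_{-t}(W-\overline W)(R_tz)\,dt.
\end{equation*}
Integration by parts gives $DU(z)\,\ii\omega z-\ii\omega U(z)=W(z)-\overline W(z)$. Put $Z=(z-\nu U(z))/\delta$, $t'=\nu\delta^2t$ and $\Omega_0=1/(\nu\delta^2)$. On the ball $\mathcal B$ of Lemma~\ref{lem1} we obtain
\begin{equation}\label{avg}
\frac{dZ}{dt'}=\Omega_0\ii\omega Z+X_1(Z)+O(\delta^2)+O(\nu\delta^{-3}).
\end{equation}

Choose $\delta$ small. Then choose $\nu>0$ small, with $\Omega_0\in2\pi\mathbb Z$ and $g+\nu\gamma>0$. By Lemma~\ref{lem1}, \eqref{avg} emulates $f$. The emulating manifold lies within $O(\delta)$ of the origin. There the rates along the center manifold are near zero, while the transverse contraction has a fixed positive rate. By Lemma~\ref{lemN}, the manifold is normally attracting in the whole space. Since $Z$ is a smooth function of $\xi$, the whole system emulates $f$.

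The Jacobian of \eqref{avg} at $0$ has symmetric part close to $-\mu$, so it is Hurwitz. The remaining eigenvalues are close to negative numbers. Hence the system is good.

\emph{Step 3: Replacing the idealized parts by agents.} So far the chain is linear and $s=-\xi_1$ is instantaneous. Replace \eqref{chain} by
\begin{align*}
\eta\dot s&=a(s)(-s-\xi_1),\\
\dot\xi_j&=a(\eta2^j\xi_j)\,(-\xi_j+\xi_{j+1}+g_js+b_j),
\end{align*}
keeping \eqref{layer}, \eqref{probe} and \eqref{input}. With $s+\xi_1$ as fast variable, the reduced system is that of Step~2. By Lemma~\ref{lemS}, the new system is good for small $\eta$. It remains good in the smaller variables $x_j=\eta2^j\xi_j$, in which
\begin{align*}
\dot s&=a(s)\Big(-\frac s\eta-\frac{x_1}{2\eta^2}\Big),\\
\dot x_j&=a(x_j)\Big(-x_j+\tfrac12x_{j+1}+\eta2^j(g_j+\nu\gamma_j)s\\
&\hspace{9em}+\eta2^j\nu\sum_lb^l_jy^l\Big).
\end{align*}

Collect $s$, $r$, the probes and $x_n,\dots,x_1$, in this order, in one vector, which we rename $x$. The system is $\dot x=A(x)Qx$, where $Q$ does not depend on $a$ and has negative diagonal. Exactly one off-diagonal entry of $Q$ is negative, namely $-1/(2\eta^2)$. Deleting it leaves a lower triangular matrix $Q_+$. For small $\eta$ we also have $Q\one\le0$.

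\emph{Step 4: Restoring the conservation law.} Because $Q_+$ is triangular with negative diagonal, there are integers $w_i\ge3$ with $w^{\rm T}Q_+<0$; choose them from last to first. Then $w^{\rm T}Q\le w^{\rm T}Q_+<0$. For a large integer $w_0$, add an agent $x_0$ and use the matrix
\begin{equation*}
\hat E=[\hat e_{ij}]=\begin{bmatrix}w^{\rm T}Q\one/w_0&-w^{\rm T}Q/w_0\\-Q\one&Q\end{bmatrix}.
\end{equation*}
It has exactly one negative off-diagonal entry. Moreover, $\hat E\one=0$ and $(w_0,w^{\rm T})\hat E=0$. Hence the set
\begin{equation}\label{wleaf}
\sum_{i\ge0}w_i\Phi(x_i)=0
\end{equation}
is invariant. On it, $x_0$ is a function of $x$ that is $O(1/w_0)$ in $C^1$, and $\dot x=A(x)Q(x-x_0\one)$. So the system on \eqref{wleaf} is good for large $w_0$. In particular, $0$ is a simple eigenvalue of $\hat E$, and the others have negative real parts.

\emph{Step 5: Unit row and column sums.} Replace each agent $i\ge0$ by a group of $w_i$ agents, so that $N=\sum_{i\ge0}w_i$. Let $B_0$ be block diagonal with blocks $(\one\one^{\rm T}-I)/(w_i-1)$. Put $d_i=-w_i\hat e_{ii}$, and let $B_1$ have only the following nonzero entries.
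\begin{itemize}
\item For $i\ne j$, the entry in the first row of group $i$ and the first column of group $j$ is $w_i\hat e_{ij}$.
\item Within group $i$, the entries $(1,2)$, $(2,1)$, $(1,3)$, $(3,1)$ are $-d_i/2$, and the entries $(2,3)$, $(3,2)$ are $d_i/2$.
\end{itemize}
Since $\sum_{j\ne i}w_i\hat e_{ij}=\sum_{j\ne i}w_j\hat e_{ji}=d_i$, the matrix $B_1$ has zero row and column sums. Set $B=B_0+\kappa B_1$. It has zero diagonal and unit row and column sums, and 1) holds for small $\kappa>0$.

Write $X_{ik}$ for the opinion of member $k$ of group $i$. As fast variables take the differences $X_{ik}-X_{i1}$. As slow variables take the numbers $x_i$ defined by $w_i\Phi(x_i)=\sum_k\Phi(X_{ik})$. The leaf is then \eqref{wleaf}, and
\begin{equation*}
\frac d{dt}\Phi(x_i)=\frac\kappa{w_i}\sum_k(B_1X)_{ik}.
\end{equation*}
When the differences vanish, the right side is $\kappa(\hat Ex)_i$. At $\kappa=0$, the linearized differences in group $i$ decay at the rate $a(x_i)w_i/(w_i-1)$. Lemma~\ref{lemS}, applied on the leaf in the time $\kappa t$, gives 2) for small $\kappa$.

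The same lemma gives the eigenvalues of $B$ on $\one^\perp$. They are $-1/(w_i-1)+o(1)$ and $1+\kappa\lambda+o(\kappa)$, where $\lambda$ runs over the nonzero eigenvalues of $\hat E$. For small $\kappa$ all have modulus less than one, so Assumption~\ref{as1} holds.

Finally, in the coordinates $\Phi(X_{ik})$ the leaves are parallel hyperplanes, and the fields on nearby leaves are $C^1$-close. Lemma~\ref{lemP} gives the neighborhoods in 3). A limit would be an equilibrium on an emulating manifold, and there is none.
\end{IEEEproof}

\begin{corollary}\label{cor1}
Let $a$ be smooth and positive on an open interval $J_0\subset(-1,1)$. The following are equivalent.
\begin{enumerate}[1)]
\item $a$ is constant on $J_0$.
\item For every $B$ satisfying Assumption~\ref{as1}, each solution of \eqref{model} that stays in a compact subset of $J_0^N$ converges.
\item The same holds for every such $B$ with exactly one negative entry.
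\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Under 1) the system is linear on $J_0^N$, which gives 2), and 2) implies 3). If 1) fails, apply Theorem~\ref{thm2} with small $\varepsilon$ at a point $c\in J_0$ with $a'(c)\ne0$. Then 3) fails.
\end{IEEEproof}

\begin{corollary}\label{cor2}
Let $\mathcal P$ satisfy Assumption~\ref{as2}. Each of the following occurs, for all $(a,c)\in\mathcal P$ at once, in some network that satisfies Assumption~\ref{as1} and has one antagonistic edge.
\begin{enumerate}[1)]
\item For a prescribed $k\ge1$, the leaf $\cL_c$ contains at least $k$ periodic orbits that are exponentially stable in $\cL_c$.
\item $\cL_c$ contains a normally attracting manifold on which the topological entropy is positive and every orbit has an exponentially growing tangent vector.
\item If $c=0$, a nonempty open set of initial states in $\R^N$ gives $\min_ix_i(t)<0<\max_ix_i(t)$ for all $t\ge0$, with both quantities bounded away from zero.
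\end{enumerate}
\end{corollary}

\begin{IEEEproof}
1) Take $M=\TT$ and $f(p)=-\sin kp$. Consider the $k$ intervals on which $\cos kp\ge1/2$. For small $\varepsilon$ and every $\Omega\ge1$, the field $dp/d\theta=(f+e_1)/(\Omega+e_2)$ from \eqref{emul} points into each interval and has negative $p$-derivative there. The return map to $\theta=0$ is a contraction of each interval.

2) Let $f$ be the suspension of a hyperbolic automorphism $g_0$ of $\TT^2$. Then $M\times\TT$ is the mapping torus of $g_0\times\mathrm{id}$ on $\TT^3$. For small $\varepsilon$, the field \eqref{emul} is positively transverse to the fibers, and its return map is homotopic to $g_0\times\mathrm{id}$. That map has positive entropy by Lemma~\ref{lemM}. Return times are bounded, so the flow has positive entropy too.

In the frame $\theta-\Omega t$, the time-one map of \eqref{emul} is $C^1$-close to that of $(f,0)$, uniformly in $\Omega$. The latter strictly preserves and expands a cone field around the unstable direction of $g_0$. This cone field is invariant under shifts of $\theta$, so the same is true for \eqref{emul}.

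3) Since $\Phi_0(s)$ has the sign of $s$, every nonzero point of $\cL_0$ has entries of both signs. The manifold $\cM$ is compact and avoids the origin. Apply part 3) of Theorem~\ref{thm2}.
\end{IEEEproof}

Part 3) applies to stubborn positives and stubborn extremists. In these scenarios eventual positivity does not even secure agreement in sign, which is the unanimity studied in \cite{altafini15,zhai}.

\subsection{Further Discussion}

\begin{remark}
The theorems of \cite{zhai} require a positive diagonal $\Gamma$ with $H(\Gamma E)\preceq0$ and $\rank H(\Gamma E)=\rank E$. Theorem~\ref{thm2} shows that this hypothesis cannot be deleted in any of the three scenarios. Our networks nearly satisfy the inequality: $B_0$ is symmetric and stochastic, so $H(E)\preceq\varepsilon I$ for small $\kappa$.
\end{remark}

\begin{remark}
The phase $\theta$ cannot simply be removed from Definition~\ref{def1}. A leaf has only one equilibrium, so a field with two hyperbolic equilibria cannot be approximated in $C^1$ on an invariant manifold in a leaf. We do not know whether the phase can be removed, with one antagonistic edge, for every field without equilibria.
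\end{remark}

\begin{remark}
Assumption~\ref{as1} and emulation persist under small changes of $B$ that keep the diagonal and the row and column sums. We may therefore mix $B$ with a small multiple of $(\one\one^{\rm T}-I)/(N-1)$. Theorem~\ref{thm2} then holds on a complete digraph in which every edge but one is friendly.
\end{remark}

\begin{remark}
For stubborn positives, $n_i=1-x_i$ satisfies $\dot n_i=\frac12n_i(En)_i$. Theorem~\ref{thm2} thus applies to Lotka--Volterra systems in which all interspecific coefficients but one are nonnegative and every positive equilibrium is stable.
\end{remark}

\begin{remark}
Theorem~\ref{thm2} is an existence result. It gives no bound on $N$, on the time unit $T$, or on the size of the basins. The negative weight is small relative to the unit row sums, which is achieved by slowing the emulated motion. It need not be small relative to every positive weight.
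\end{remark}

\section{Numerical Example}\label{sec4}

Oscillation alone does not need a large network. The following example, computed exactly, uses the weaker hypothesis \cite[Assumption~2]{zhai}, under which $E+dI$ is eventually positive with spectral radius at most $d$. Its positive null vector is not constant, so Theorem~\ref{thm1} does not apply, and even local stability fails.

\begin{example}
Consider \eqref{model} on a directed four-cycle with one antagonistic chord:
\begin{equation*}
B=\begin{bmatrix}0&0&-19/2&10\\2&0&0&0\\0&1&0&0\\0&0&1&0\end{bmatrix}.
\end{equation*}
The matrix $E=B-I$ has the right null vector $v=[\frac12\;1\;1\;1]^{\rm T}$ and the left null vector $w=[2\;1\;1\;20]^{\rm T}$. The Jacobian at the equilibrium $\alpha v$ is $a(\alpha)\,\diag\{1/\tau,1,1,1\}E$, where $\tau=a(\alpha)/a(\alpha/2)$. Its nonzero eigenvalues are $a(\alpha)\lambda$, where
\begin{equation*}
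\tau\lambda^3+(1+3\tau)\lambda^2+(3+3\tau)\lambda+22+\tau=0.
\end{equation*}
The Hurwitz determinant of this cubic is
\begin{equation*}
(1+3\tau)(3+3\tau)-\tau(22+\tau)=(2\tau-1)(4\tau-3).
\end{equation*}
It is positive at $\tau=1$. Thus the linear model converges, and $(I+E/d)^k\to vw^{\rm T}/(w^{\rm T}v)>0$ for large $d$, as required.

For $\frac12<\tau<\frac34$ the equilibrium is unstable. This range is $\frac25<\alpha<\frac23$ for stubborn positives, and $\frac4{13}<\alpha^2<\frac47$ for stubborn extremists. At its endpoints the determinant has a simple zero, so a pair of eigenvalues crosses the imaginary axis transversally. Apply the Hopf theorem on the level sets of the conserved quantity $\sum_iw_i\Phi_0(x_i)$, with $\alpha$ as parameter. It gives nonconstant periodic solutions in $(-1,1)^4$ in both scenarios.

In these scenarios, three agents cannot oscillate periodically in the open cube when $E$ is singular. In the coordinates $\Phi_0(x_i)$ their motion lies in convex planar sets and has divergence $-\sum_ia(x_i)<0$, so Bendixson's criterion applies.
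\end{example}

\section{Conclusion}\label{sec5}

We have asked what opinion dynamics can arise when state-dependent susceptibility meets an eventually positive signed network. For networks whose powers converge to the average, consensus remains locally stable, and opinions that stay away from the stubborn values and the ends of the opinion range agree in time average. Yet for any smooth nonconstant susceptibility, one directed antagonistic edge allows the model to approximate any smooth flow on a closed manifold, together with a rotating phase, on a manifold that attracts within its leaf. Two questions remain: whether flows without equilibria can be obtained without the phase, and how few agents suffice for chaos.

\appendices

\section{Normally Attracting Manifolds}\label{appA}

\begin{definition}
Let $\varphi_t$ be a $C^1$ flow, or the iterates of a $C^1$ diffeomorphism, on a manifold $\mathcal U$. Let $\cM$ be a closed invariant $C^1$ submanifold, and let $\varsigma_t(x)$ be the least singular value of $D\varphi_t|_{T_x\cM}$. Then $\cM$ is \emph{normally attracting} if there are $K,\lambda>0$ such that the map induced by $D\varphi_t(x)$ on $T\mathcal U/T\cM$ has norm at most $Ke^{-\lambda t}\min\{1,\varsigma_t(x)\}$ for all $x\in\cM$ and $t\ge0$.
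\end{definition}

\begin{lemma}[\cite{fenichel71,hps}]\label{lemP}
A normally attracting manifold $\cM$ has arbitrarily small neighborhoods $\mathcal V$ with the following property. Every sufficiently $C^1$-close vector field, or diffeomorphism, has a normally attracting manifold $\cM'$ that is the largest invariant set in $\mathcal V$. Forward orbits from $\mathcal V$ stay in $\mathcal V$ and approach $\cM'$. Moreover, $\cM'\to\cM$ in $C^1$ as the perturbation tends to zero.
\end{lemma}

\begin{lemma}\label{lemN}
Let $\cM$ be normally attracting within a locally invariant $C^2$ submanifold $\mathcal S\subset\mathcal U$. Suppose that, for some $K,\lambda>0$ and along $\cM$, the map induced on $T\mathcal U/T\mathcal S$ has norm at most $Ke^{-2\lambda t}$ and $\varsigma_t\ge K^{-1}e^{-\lambda t}$. Then $\cM$ is normally attracting in $\mathcal U$.
\end{lemma}

\begin{IEEEproof}
The map on $T\mathcal U/T\cM$ is block triangular, and both diagonal blocks satisfy the required bound. Since $\varsigma_{t-s}(\varphi_sx)\varsigma_s(x)\le\varsigma_t(x)$, variation of constants gives the same bound for the off-diagonal block, up to a factor $O(1+t)$. A smaller exponent absorbs this factor.
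\end{IEEEproof}

\section{Slow Manifolds and Center Manifolds}\label{appB}

\begin{lemma}[\cite{fenichel79,kokotovic}]\label{lemS}
Consider a smooth system $\dot x=F(x,y,\eta)$, $\eta\dot y=G(x,y,\eta)$ with $G(x,0,0)=0$ and $D_yG(x,0,0)$ Hurwitz.
\begin{enumerate}[1)]
\item Over a compact set of $x$, and for small $\eta>0$, there is a locally invariant graph that tends to $y=0$ in $C^2$ as $\eta\to0$. Its transverse contraction rate is of order $1/\eta$.
\item If the origin is an equilibrium for all $\eta$, the eigenvalues there are $\lambda+o(1)$ and $(\lambda'+o(1))/\eta$. Here $\lambda$ and $\lambda'$ run over the eigenvalues of $D_xF(0,0,0)$ and $D_yG(0,0,0)$.
\end{enumerate}
Both statements are locally uniform in additional smooth parameters.
\end{lemma}

By Lemmas~\ref{lemP} and~\ref{lemN}, a normally attracting manifold $\cM$ of the reduced field $F(x,0,0)$ therefore yields one for the full system, $C^1$-close to $\cM\times\{0\}$. Emulation passes to the full system with the same map $\pi(x)$. We include these consequences when citing Lemma~\ref{lemS}.

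\begin{lemma}[\cite{vanderbauwhede}]\label{lemC}
Let a vector field depend smoothly on the state and on parameters, and vanish at the origin. Suppose that, at one parameter value, no eigenvalue at the origin has positive real part. For each finite $k$ and all nearby parameter values, there is a locally invariant graph over a fixed neighborhood of $0$ in the center subspace. It is jointly $C^k$ in the state and the parameters, and tangent to that subspace at the given value. It contains every solution that stays sufficiently near the origin for all real times.
\end{lemma}

\section{Two Classical Facts}\label{appC}

\begin{lemma}[Poincar\'e, P\'olya; see \cite{hlp}]\label{lemPolya}
If a real polynomial $q$ is positive on $[0,\infty)$, then all coefficients of $(1+\zeta)^\ell q(\zeta)$ are positive for every sufficiently large $\ell$.
\end{lemma}

\begin{lemma}[\cite{manning}]\label{lemM}
The topological entropy of a continuous self-map of a closed manifold is at least the logarithm of the spectral radius of its action on first real homology.
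\end{lemma}

\end{document}
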